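# POLYGONAL AND PIECEWISE ANALYTIC OPTIMAL DOMAINS FOR THE PLANE SCALAR SIGNORINI PROBLEM WITH LOADS AWAY FROM THE CONTACT BOUNDARY

Claude

*Autonomous unpublished manuscript*

Subject classification: 49Q10, 35R35, 35J86.

## 1. Introduction

This paper concerns the scalar Signorini problem in a plane domain, one side $\Gamma(v)$ of which is the graph of a design function $v$. The area is prescribed and $|v'|\le C_1$. Neittaanmäki, Sokolowski and Zolesio [15] minimized the flux through $\Gamma(v)$ over this class. They proved existence, computed the directional derivative of the cost, and observed numerically that the bound on the slope was often attained. The form of an optimal design was left open. The existence proof yields only a Lipschitz function, which might have a dense set of corners.

We shall show that a locally optimal boundary has one of two forms:

- a polygonal line with finitely many sides, all of slope $\pm C_1$;
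- a finite union of such segments and of analytic arcs, of class $C^{1,1/2}$ apart from finitely many re-entrant corners.

The cost may be any $C^{1,1}$ function of a weighted flux and of the state in a fixed subdomain. We assume that the load vanishes near $\Gamma(v)$ and that neither the state nor the adjoint state vanishes identically there. The result holds on each closed arc on which the bounds on $v$ itself are inactive and the weight is constant near the contact points. For the total flux with inactive bounds it describes the whole of $\Gamma(v)$, including its end points. Nothing is assumed about the form of the contact set or the size of $C_1$. The loads in the numerical tests of [15] reach $\Gamma(v)$ and are not covered.

The class of uniformly Lipschitz domains goes back to Chenais [6] and Begis, Glowinski [2]; for unilateral problems see Hlaváček, Nečas [7]. Sensitivity analysis is developed in Mignot [14] and Sokolowski, Zolesio [17], and more recently in [5, 8]. The regularity theories of Alt, Caffarelli [1] and Buttazzo et al. [3] concern Dirichlet problems without a slope constraint. The closest results are those of Lamboley, Novruzi [11] and Lamboley, Novruzi, Pierre [12] for *convex* plane domains. There a concavity hypothesis on the cost gives polygons, and a convexity hypothesis gives smoothness. We know of no published counterpart for the slope constraint, and we need no such hypothesis on the cost.

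The counting of two-sided perturbations in Lemma 4.7 follows Lachand-Robert, Peletier [10] and [11, 12]. The reflection of a squared holomorphic function is the device of Lewy [13]. We also use the classical variational formula of Hadamard, the logarithmic hodograph variable, and a variant of the Schwarz function. The main new step is a second variation estimate for sliding the boundary along a direction of extremal slope (Lemma 4.5). Its sign is related to the known convexity of the Dirichlet integral in partial hodograph variables.

## 2. Notation

For positive constants $\alpha,\beta,C_1,C_2$ let
$$U_{ad}=\Big\{v\in C^{0,1}([0,1])\ \Big|\ \alpha\le v\le\beta,\ |v'|\le C_1,\ \int_0^1v\,ds=C_2\Big\},$$
$$\Omega(v)=\{0<x_1<v(x_2),\ 0<x_2<1\},\qquad \Gamma(v)=\{x_1=v(x_2),\ 0<x_2<1\},$$
and $\Gamma_1(v)=\partial\Omega(v)\setminus\Gamma(v)$. The space $V=\{\varphi\in H^1(\Omega(v))\mid\varphi=0\text{ on }\Gamma_1(v)\}$ carries the norm $\|\nabla\varphi\|_{L^2}$, and $K(v)=\{\varphi\in V\mid\varphi\ge0\text{ on }\Gamma(v)\}$. Positive constants are denoted by $c,C$, and $a\asymp b$ means $cb\le a\le Cb$.

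### 2.1. Variational inequality

Given $f\in L^2(\mathbb R^2)$, the state $y=y(v)\in K(v)$ solves
$$\int_{\Omega(v)}\nabla y\cdot\nabla(\varphi-y)\,dx\ge\int_{\Omega(v)}f(\varphi-y)\,dx\qquad\forall\varphi\in K(v).\tag{2.1}$$
The flux $\mu=\partial y/\partial n$ is the nonnegative measure on $\Gamma(v)$ defined by $\int\varphi\,d\mu=\int(\nabla y\cdot\nabla\varphi-f\varphi)\,dx$ for $\varphi\in V$.

### 2.2. Cost functional

Let either $\phi\in H^1_0((0,\beta+1)\times(0,1))$ or $\phi\equiv1$. Let $D=(0,d_0)\times(0,1)$ with $0<d_0<\alpha$. We put
$$I_\phi(v)=\int_{\Gamma(v)}\phi\,d\mu,\qquad \mathcal I(v)=j\big(I_\phi(v),\,y(v)|_D\big),\tag{2.2}$$
where $j:\mathbb R\times H^1(D)\to\mathbb R$ has a locally Lipschitz Fréchet derivative $(j_I,j_y)$. The choice $\mathcal I=I_\phi$ gives problem $(P_\phi)$ of [15], and $I_1$ is the total flux.

### 2.3. Adjoint state

Suppose that $f=0$ near $\overline{\Gamma(v)}$. The proof of Lemma 4.2 shows that $y$ is continuous there, that $\mu$ is finite, and that its support $Z$ is a finite union of closed arcs. Let $V_0=\{\varphi\in V\mid\varphi=0\text{ on }Z\}$. Define $L:V^*\to V_0$ by $\int\nabla L\ell\cdot\nabla\varphi=\ell(\varphi)$ for $\varphi\in V_0$.

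Let $q$ be the harmonic function with $q=0$ on $\Gamma_1(v)$, $q=\phi$ on $Z$, and $\partial q/\partial n=0$ on $\Gamma(v)\setminus Z$. It is the $H^1$ solution, except that for $\phi\equiv1$ it has a bounded jump singularity at any end point of $\Gamma(v)$ lying in $Z$. The adjoint state is
$$p=Lj_y-j_I\,q.\tag{2.3}$$

## 3. Shape optimization problem

We consider the problem

$(P)$  Minimize $\mathcal I(v)$ over $U_{ad}$.

Local solutions are understood with respect to the uniform norm. For a design $v$ and a closed interval $E\subset[0,1]$ we make the following hypotheses.

**(H1)** $f=0$ in a neighbourhood of $\overline{\Gamma(v)}$.

**(H2)** $\alpha<v<\beta$ on $E$, and $\phi$ is constant near each point $(v(s),s)$, $s\in E$, at which $y$ vanishes.

**(H3)** Neither $y$ nor $p$ vanishes identically near $\Gamma(v)$.

**Theorem 3.1** *Let $v$ be a local solution of $(P)$ and assume (H1)–(H3). Then $E$ has a partition into finitely many intervals for which one of the following holds.*

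*(i) On each interval $v'\equiv C_1$ or $v'\equiv-C_1$.*

*(ii) There is $\lambda<0$ such that, in the interior of each interval, either $v'$ is constant and equal to $\pm C_1$, or $v$ is real analytic, $|v'|<C_1$, and*
$$\frac{\partial y}{\partial n}\frac{\partial p}{\partial n}-\nabla_\Gamma y\cdot\nabla_\Gamma p=\lambda\tag{3.1}$$
*on the corresponding arc, apart from finitely many points. The derivative $v'$ has one-sided limits, and all its jumps are positive. Near every point of $E\cap(0,1)$ without a jump, $v$ is of class $C^{1,1/2}$.*

*If $E=[0,1]$, then $\lambda=\frac{d}{dc}\mathcal I(v+c)|_{c=0}$ exists. Case (i) holds when $\lambda\ge0$, and case (ii) holds with this $\lambda$ when $\lambda<0$.*

For $\mathcal I=I_\phi$, hypothesis (H3) holds as soon as $I_\phi(v)\ne0$. Indeed, then $\mu\neq0$, and $p=-q$ is harmonic and not identically zero on $Z$. This gives a statement with assumptions on the data alone.

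**Corollary 3.2** *Let $f=0$ for $x_1>d_0$, and let $\alpha\le C_2-C_1/2$, $\beta\ge C_2+C_1/2$. Then every local minimizer of the total flux either has zero flux or has the form (i) or (ii) on $[0,1]$.*

*Proof.* Admissible designs satisfy $|v-C_2|\le C_1/2$. Equality occurs only for the two affine designs of slope $\pm C_1$, which have the form (i). To all other designs Theorem 3.1 applies with $E=[0,1]$. $\square$

## 4. Necessary optimality conditions

We fix $v$ and $E$ as in Theorem 3.1. Hypothesis (H2) persists when $E$ is slightly enlarged. By compactness it therefore suffices to describe $v$ near each point of $E^\circ$, the interior of $E$ relative to $[0,1]$.

### 4.1. Conformal coordinates

Identify $x$ with $x_2-ix_1\in\mathbb C$ and extend $v$ to an even $2$-periodic function. Let $F$ map the half-plane $\{\zeta=t+ir\mid r>0\}$ conformally onto the region above the curve $z(s)=s-iv(s)$, with
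$$F(\zeta+2)=F(\zeta)+2,\qquad F(-\bar\zeta)=-\overline{F(\zeta)}.$$
Put
$$h=1/F',\qquad\theta=-\arctan v',\qquad\theta_0=\arctan C_1,\qquad\gamma=2\theta_0/\pi\in(0,1).$$

The following facts are classical [9, 16]. The map $F$ is a homeomorphism of the closures. The correspondence $F(t)=z(s)$ is absolutely continuous in both directions, and $\arg F'$ is the Poisson integral of $\theta$. Since $|\arg F'|\le\theta_0$, the functions $F'$ and $h$ belong to the periodic Hardy classes of every exponent less than $1/\gamma$, and $\log F'$ to those of every finite exponent. Also $h(i\infty)=1$ and
$$ds=\operatorname{Re}F'\,dt,\qquad|h|^2\,ds=\operatorname{Re}h\,dt.\tag{4.1}$$

We use the same letters for functions and sets in either coordinate. Primes on $v,z,k,\psi$ always mean $d/ds$. A periodic function $a$ of Hardy class satisfies the Schwarz formula
$$a(\zeta)=\operatorname{Re}a(i\infty)+\int_{-1}^1\kappa(u-\zeta)\operatorname{Im}a(u)\,du,\qquad\kappa(\zeta)=\tfrac12\cot\tfrac{\pi\zeta}2 .\tag{4.2}$$
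We shall use the reflection principle for holomorphic functions in a half-disc which have bounded $L^2$ means on horizontal segments and real boundary values a.e.

**Lemma 4.1** *Let $t_0\in\mathbb R$, $0<r\le1$ and $m(r)=|F'(t_0+ir)|$.*

*(a) $|F''/F'|\le\gamma/\operatorname{Im}\zeta$, and $cr^\gamma\le m(r)\le Cr^{-\gamma}$.*

*(b) If $J$ is an interval of length $r$ with end point $t_0$, then $\int_J\operatorname{Re}F'\,dt\asymp r\,m(r)$ and $\int_J\operatorname{Re}h\,dt\asymp r/m(r)$.*

*(c) If $\theta=-\theta_0$ immediately to the left of $t_0$, or $\theta=\theta_0$ immediately to the right, then $\inf m>0$.*

*The constants in (a) and (b) depend only on $C_1$.*

*Proof.* By (4.2),
$$\log m(r)=\int_0^1\operatorname{Re}\kappa(u-ir)\,[\theta(t_0+u)-\theta(t_0-u)]\,du .$$
The kernel is nonnegative, and bounded away from $u=0$. This gives (c) and $m(1)\asymp1$. Then (a) follows from the Schwarz–Pick lemma for $i(F')^{1/\gamma}$.

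The functions $\operatorname{Re}F'\asymp|F'|$ and $\operatorname{Re}h\asymp|h|$ are positive and harmonic. Their Poisson integrals at $t_0+ir$ give the upper bounds in (b). The lower bounds follow from $r^2\le\int_J|F'|\int_J|h|$. $\square$

### 4.2. Sensitivity of the state

The Dirichlet integral is conformally invariant. Hence, in the variable $\zeta$, the functions $y$ and $p$ are harmonic in a rectangle $(0,1)\times(0,r_0)$, and $y$ satisfies the Signorini conditions on its base. We extend both by odd reflection across the lines $t\in\mathbb Z$, and write $\partial=\partial/\partial\zeta$.

**Lemma 4.2** *(a) The gradient of $y$ is bounded near the axis. There is a finite set $B\supset\{0,1\}$ such that on each component of $[0,1]\setminus B$ either $y=0$, $-y_r>0$, or $y>0$, $y_r=0$. The positive quantity is bounded below by a constant times a power of $\operatorname{dist}(t,B)$.*

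*(b) The function $Q=-4\,\partial y\,\partial p$ extends holomorphically to a neighbourhood of $E$ and has isolated zeros. On the axis it equals $y_rp_r-y_tp_t$, and it is even about $0$ and $1$.*

*Proof.* Harmonic solutions of the Signorini problem are $C^1$ up to a flat boundary [4]. On the base $y_ty_r=0$, so $(\partial y)^2$ is real there and extends by reflection, except possibly at the integers. At an integer it is even and integrable with respect to area, so the singularity is removable. By (H3) it is not identically zero. Let $B$ consist of $0$, $1$ and its zeros in $[0,1]$. Then (a) follows from $4(\partial y)^2=y_t^2-y_r^2$, $y\ge0$ and $-y_r\ge0$.

Near $E$ and off $B$ we have $y_r=p_r=0$ outside $Z$, and $y_t=p_t=0$ on $Z$ by (H2). Thus $Q$ is real there and can be reflected. It is square integrable near the points of $B\cap(0,1)$, and even and integrable near $0$ and $1$. These singularities are therefore removable. Finally $Q\not\equiv0$ by (H3). $\square$

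Choose a smooth function $0\le\chi\le1$ on the closed half-plane, even and $2$-periodic in $t$, with $\chi=1$ near $E$. In the strip $0\le t\le1$ we take its support so close to $E$ that it avoids $\operatorname{supp}f\cup\bar D$, and that (H2) and Lemma 4.2(b) hold on its intersection with the axis. We also arrange that $\mathcal A=\operatorname{supp}\chi(1-\chi)$ does not meet $B$. Area integrals in this section are taken within that strip.

For $\ell\in V^*$ let $Y(\ell)$ and $\mu_\ell$ be the solution and the flux of (2.1) with load $f+\ell$. The map $Y$ is Lipschitz. Let $X$ be the space of $L^2$ vector fields supported in $\mathcal A$. A field $\xi\in X$ acts as the load $\varphi\mapsto\int\xi\cdot\nabla\varphi$, and we put
$$\mathcal J(\xi)=j\Big(\int\phi\,d\mu_\xi,\ Y(\xi)|_D\Big).$$

**Lemma 4.3** *The space of smooth fields in $X$ has a subspace $X_0$ of finite codimension with the following properties. If $\xi_1\in X_0$, then $Y(\tau\xi_1)=y+\tau L\xi_1$ for small $|\tau|$. If moreover $\xi_2\in X$ and $\xi=\tau\xi_1+\varepsilon\xi_2+o(\varepsilon)$ in $X$ as $\tau,\varepsilon\to0$, then*
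$$\Big|\mathcal J(\xi)-\mathcal J(0)-\int\xi\cdot\nabla p\Big|\le C\|\xi\|^2+o(\varepsilon),\tag{4.3}$$
*with $C$ independent of $\xi_1,\xi_2$.*

*Proof.* Let $\mathcal R\subset V^*$ be the linear space of functionals
$$\ell(\varphi)=\int\nabla w\cdot\nabla\varphi-\int\rho\varphi\,d\mu,\tag{4.4}$$
where $w\in V$, $|w|\le My$ on $\Gamma(v)$ and $|\rho|\le M$ for some $M$. Here $w=L\ell$. If $M\le1$, then $y+w$ and $(1+\rho)\mu$ are nonnegative and complementary on $\Gamma(v)$, so that $Y(\ell)=y+L\ell$.

Points have zero capacity, so the bounded elements of $V_0$ vanishing near $B$ are dense in $V_0$. Each of them is allowed as $w$ in (4.4). An element of $V$ annihilated by $\mathcal R$ thus lies in $V_0$ and is orthogonal to $V_0$. Hence $\mathcal R$ is dense in $V^*$.

Let $X_0$ consist of the smooth fields in $X$ that act as elements of $\mathcal R$. For smooth $\xi$, the function $w=L\xi$ is smooth up to the axis off $B$, and (4.4) holds with $\rho\,d\mu=(\partial_nw-\xi\cdot n)\,dt$ on $Z$. Near $t_i\in B$, the function $w$ is harmonic, with a homogeneous Dirichlet or Neumann condition on each adjacent segment. It is therefore the real part of a convergent series in $(\zeta-t_i)^{1/2}$. By Lemma 4.2(a), the bounds required in (4.4) hold once finitely many coefficients vanish. So $X_0$ has finite codimension.

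Put $R=Y(\xi)-y-L\xi$. Approximating $\xi_2$ by elements of $\mathcal R$ and using the Lipschitz continuity of $Y$, we obtain $\|R\|=o(\varepsilon)$. If $\phi\in V$, the definition of $q$ gives
$$\int\phi\,d(\mu_\xi-\mu)=\int(\nabla L\xi+\nabla R-\xi)\cdot\nabla\phi=-\int\xi\cdot\nabla q+\int\nabla R\cdot\nabla\phi .\tag{4.5}$$
The last term is $o(\varepsilon)$, and (4.3) follows from (2.3).

For the total flux, extend $\phi|_{\Gamma(v)}=1$ into the domain so that it vanishes on $\Gamma_1(v)$, is an affine function of the polar angle near the corners $\zeta=0,1$, and is smooth elsewhere. Formula (4.5) remains valid, because $\nabla y$, $\nabla Y(\xi)$ and $\nabla L\xi$ are bounded near the corners. Integration by parts gives
$$\Big|\int\nabla R\cdot\nabla\phi\Big|\le C\|R\|+C\int_0^1\frac{|R|}{t(1-t)}\,dt .$$
Now $R$ is the difference of $Y(\xi)-Y(\tau\xi_1)$ and $L(\xi-\tau\xi_1)$. Each of these two functions $w$ has norm $O(\varepsilon)$, is harmonic near $0$, vanishes for $t=0$, and satisfies $w\,\partial_nw\le0$ on the axis near $0$. The extension of $|w|$ that is even in $r$ is therefore subharmonic, and $|w|\le C|\varepsilon|t$ near $0$. The same holds at $1$. Together with $\|R\|=o(\varepsilon)$, this shows that the last integral is $o(\varepsilon)$. $\square$

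### 4.3. Transport to the fixed domain

Let $v_\tau$ be Lipschitz designs which equal $v$ on $[0,1]\setminus E$ and tend uniformly to $v$ as $\tau\to0$. Let $F_\tau$ be their conformal maps and put
$$g_\tau=F_\tau^{-1}\circ F-\mathrm{id}.$$
Away from $\pm E+2\mathbb Z$ this function is holomorphic and real on the axis. We extend it by reflection. We denote by $\|g\|$ the supremum of $|g|$ on a fixed periodic neighbourhood of $\operatorname{supp}(1-\chi)$ at positive distance from $\pm E+2\mathbb Z$. Define
$$\Lambda g=2\operatorname{Re}\int Q\,g\,\bar\partial\chi .$$
Suppose that $a$ is periodic and of Hardy class, $a(-\bar\zeta)=-\overline{a(\zeta)}$, and $\operatorname{Im}a(t)=0$ wherever $\chi(t)\ne1$. Then Stokes' formula gives
$$\Lambda a=\int_0^1Q\operatorname{Im}a\,dt .\tag{4.6}$$

**Lemma 4.4** *Suppose that $g_\tau=\tau g_1+\frac12\tau^2g_2+O(\tau^3)$ in this norm. Then $\mathcal I(v_\tau)=\mathcal I(v)+\tau\Lambda g_1+o(\tau)$. There is a fixed finite set of $n_0$ real linear conditions such that, if $g_1$ satisfies them, then*
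$$\mathcal I(v_\tau)-\mathcal I(v)\le\tau\Lambda g_1+\tfrac12\tau^2\big(\Lambda g_2+C\|g_1\|^2\big)+o(\tau^2),\tag{4.7}$$
*with $C$ independent of the family $v_\tau$.*

*Proof.* For small $g=g_\tau$, the map $\Theta=\mathrm{id}+(1-\chi)g$ is a diffeomorphism of the half-strip. The map $F_\tau\circ\Theta$ equals $F$ where $\chi=0$ and is conformal where $\chi=1$. Hence $\hat y=y(v_\tau)\circ F_\tau\circ\Theta$ solves the original inequality with the coefficient matrix
$$A_g=\det D\Theta\,(D\Theta)^{-1}(D\Theta)^{-T},$$
which is the identity off $\mathcal A$. In other words, $\hat y=Y(\xi)$ with $\xi=-(A_g-I)\nabla\hat y\in X$.

We claim that $\mathcal I(v_\tau)=\mathcal J(\xi)$. Only the weight $\phi$ on $\operatorname{supp}\chi$ needs attention. Near the boundary zeros of $y$ it is constant by (H2). Near a boundary point with $y>c>0$, the function $(c-\hat y)^+$ is a subsolution of the conormal problem and tends to zero in $L^2$. It then tends to zero locally uniformly, so $\hat y$ has no flux there for small $\tau$. This proves the claim.

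The linear part $A'(g)$ of $A_g-I$ satisfies
$$A'(g)\nabla y\cdot\nabla p=-8\operatorname{Re}\big(\bar\partial[(1-\chi)g]\,\partial y\,\partial p\big),$$
so $-\int A'(g)\nabla y\cdot\nabla p=\Lambda g$. Since $\hat y=y+O(\tau)$, we have $\xi=\tau\xi_1+O(\tau^2)$ with the smooth field $\xi_1=-A'(g_1)\nabla y$. The first assertion follows from Lemma 4.3, applied with $\varepsilon=\tau$ and with the zero element of $X_0$.

The $n_0$ conditions are $\xi_1\in X_0$. Under them $\hat y=y+\tau L\xi_1+O(\tau^2)$. Therefore $\xi=\tau\xi_1+\tau^2\xi_2+O(\tau^3)$, where
$$\big\|\xi_2+\tfrac12A'(g_2)\nabla y\big\|\le C\|g_1\|^2 .$$
Now (4.3) with $\varepsilon=\tau^2$ gives (4.7). $\square$

### 4.4. Variation of the conformal map

The two directions of extremal slope are $e_1=\exp(i\theta_0)$ and $e_2=-\exp(-i\theta_0)$. We have
$$z'=b_1e_1-b_2e_2,\qquad b_1=\frac{1-v'/C_1}{2\cos\theta_0},\quad b_2=\frac{1+v'/C_1}{2\cos\theta_0}.\tag{4.8}$$
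The slope constraint says that $b_1,b_2\ge0$. The measures $d\sigma_\nu=\operatorname{Im}(e_\nu h)\,dt=|h|^2\operatorname{Im}(e_\nu\bar z')\,ds$ are nonnegative on the whole axis, because
$$d\sigma_1=\sin2\theta_0\,|h|^2b_2\,ds,\qquad d\sigma_2=\sin2\theta_0\,|h|^2b_1\,ds.\tag{4.9}$$
Their sum is $2\sin\theta_0\operatorname{Re}h\,dt$.

Let $k$ be a real Lipschitz function of $s\in[0,1]$ vanishing off $E$. Let $e\in\{-i,e_1,e_2\}$; if $e\ne-i$, assume that $\operatorname{supp}k\subset(0,1)$. Extend $W=ke$ to a $2$-periodic function with $W(-s)=-\overline{W(s)}$. For small $\tau$ the curve $z_\tau=z+\tau W$ is the graph of a design $v_\tau$. If $e=-i$, then $v_\tau=v+\tau k$.

**Lemma 4.5** *For these families $g_\tau$ has the expansion assumed in Lemma 4.4, with*
$$g_1(\zeta)=-\int_{-1}^1\kappa(t-\zeta)\operatorname{Im}(hW)\,dt .\tag{4.10}$$
*Suppose further that $e=e_\nu$, $\sigma=\sigma_\nu$, and $Q(t_0)>0$ for some $t_0\in E^\circ$. Let $J,J'\subset(0,1)$ be adjacent open $t$-intervals of length $d$ in a sufficiently small neighbourhood of $t_0$. If $\operatorname{supp}k\subset J$ and $\delta=\operatorname{dist}(J,\{0,1\})>0$, then*
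$$\|g_1\|^2\le C\int k^2d\sigma,\qquad-\Lambda g_2\ge\Big(c\,\frac{\sigma(J')}{d^2}-C\,\frac{\sigma(J)}{\delta^2}-C\Big)\int k^2d\sigma,\tag{4.11}$$
*with constants independent of $J,J',k$.*

*Proof. Step 1: reduction to smooth curves.* Extend $W$ to a symmetric periodic Lipschitz field supported close to the moving arcs. The function $\operatorname{Im}F_\tau^{-1}\circ(\mathrm{id}+\tau W)$ solves a Dirichlet problem on the fixed region, with coefficients analytic in $\tau$ with values in $L^\infty$. Hence $g_\tau$ is analytic in $\tau$.

Now convolve $z$ and $W$ in $s$ with even nonnegative mollifiers. This preserves the symmetry, the slope bound and the form of $W$, and the bounds of analyticity in $\tau$ are uniform. The conformal maps converge uniformly, their boundary functions $h$ converge weakly, and $g_1,g_2$ converge by Vitali's theorem. It thus suffices to prove (4.10) and (4.11) for smooth $z$ and $W$, with the same functional $\Lambda$ and with constants independent of the smoothing.

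*Step 2: first variation.* Put $a_\tau=(\partial_\tau F_\tau^{-1})\circ F_\tau$ and $a=a_0$. A dot denotes $\partial_\tau$ at $\tau=0$. From $\partial_\tau g_\tau=a_\tau\circ(\mathrm{id}+g_\tau)$ we get
$$g_1=a,\qquad g_2=\dot a+a'a .$$
Let $t_\tau(s)=F_\tau^{-1}(z_\tau(s))$ and $h_\tau=1/F_\tau'$. Differentiation at fixed $s$ gives
$$\dot t=a+Wh,\qquad\frac{d}{d\tau}\log|h_\tau(t_\tau)|\Big|_{\tau=0}=\operatorname{Re}(a'+Wh').\tag{4.12}$$
Since $\dot t$ is real, $\operatorname{Im}a=-\operatorname{Im}(hW)$. By symmetry $\operatorname{Re}a(i\infty)=0$, which proves (4.10). As $\sigma((-1,1))\le2$, the first inequality in (4.11) follows, and so does $|\Lambda(a'a)|\le C\int k^2d\sigma$.

*Step 3: second variation.* Let $P=\chi Q$ on the axis, a smooth even periodic function. Because $W'$ is parallel to $e$ on $(0,1)$, we have $\operatorname{Im}(e\bar z_\tau')=\operatorname{Im}(e\bar z')$ there. By (4.6),
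$$-\Lambda a_\tau=\int_0^1P(t_\tau)\,|h_\tau(t_\tau)|^2\,k\operatorname{Im}(e\bar z')\,ds .$$
Hence, by (4.12),
$$-\Lambda\dot a=\int_J\big[P'\,(a+Wh)+2P\operatorname{Re}(a'+Wh')\big]\,k\,d\sigma .\tag{4.13}$$

Extend $k$ by zero to $(-1,1)$. For fixed $t\in J$, consider the holomorphic function $a(\zeta)+k(t)\,e\,h(\zeta)$. On the axis its imaginary part is the density of
$$(k(t)-k(u))\,d\sigma(u)-d\sigma^*(u),$$
where $\sigma^*$ is the image of $k\,d\sigma$ under $u\mapsto-u$. This density vanishes at $u=t$. We evaluate the function and its derivative at $\zeta=t$ by (4.2), and substitute in (4.13):
$$\begin{aligned}-\Lambda\dot a={}&\iint M(t,u)\,k(t)\,(k(t)-k(u))\,d\sigma(u)\,d\sigma(t)\\&-\iint M(t,-u)\,k(t)k(u)\,d\sigma(u)\,d\sigma(t)+\operatorname{Re}e\int P'k^2d\sigma .\end{aligned}$$
The first integral is a principal value over $(-1,1)^2$, and
$$M(t,u)=2P(t)N(u-t)+P'(t)\kappa(u-t),\qquad N(u)=-\kappa'(u)=\frac{\pi}{4\sin^2(\pi u/2)} .$$
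By Taylor's formula, $M(t,u)-(P(t)+P(u))N(u-t)$ is bounded. Also $|M(t,-u)|\le C\delta^{-2}$ on $J\times J$. Symmetrizing in $t$ and $u$, we obtain
$$-\Lambda\dot a\ge\frac12\iint(P(t)+P(u))N(u-t)(k(t)-k(u))^2\,d\sigma\,d\sigma-C\Big(1+\frac{\sigma(J)}{\delta^2}\Big)\int k^2d\sigma .$$

Fix a neighbourhood of $t_0$, taken modulo $2$, on which $P\ge Q(t_0)/2$. Pairs $(t,u)$ with a point outside it contribute $O(\int k^2d\sigma)$ to the double integral. The remaining integrand is nonnegative, and $J\times J'$ alone contributes at least $c\,d^{-2}\sigma(J')\int k^2d\sigma$. $\square$

### 4.5. Conditions of the first and second order

Taking $e=-i$, we obtain from Lemma 4.4, (4.10), (4.6) and (4.1)
$$\frac d{d\tau}\mathcal I(v+\tau k)\Big|_{\tau=0}=\int_EG\,k\,ds,\qquad G=Q|h|^2\in L^1(E,ds).\tag{4.14}$$
On a smooth arc, $G$ is the left-hand side of (3.1).

**Lemma 4.6** *Either Theorem 3.1(i) holds with at most one corner, or there are $\lambda\in\mathbb R$ and an absolutely continuous function $\psi$ on $E$, vanishing on $E\cap\{0,1\}$, such that*
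$$\psi'=G-\lambda,\qquad v'=C_1\operatorname{sgn}\psi\quad\text{a.e. on }\{\psi\ne0\}.\tag{4.15}$$
*If $E=[0,1]$, the second statement holds with $\lambda=\int_0^1G\,ds$.*

*Proof.* Let $E=[s_1,s_2]$, and let $\mathcal K$ be the convex set of Lipschitz functions $k$ on $E$ with $|v'+k'|\le C_1$. By (4.14), $\int Gk\ge0$ whenever $k\in\mathcal K$, $\int k=0$, and $k(s_\nu)=0$ for each $s_\nu\notin\{0,1\}$.

Finite-dimensional separation gives $(\lambda_0,\lambda,c_1,c_2)\ne0$, with $\lambda_0\in\{0,1\}$ and $c_\nu=0$ if $s_\nu\in\{0,1\}$, such that
$$\int_E(\lambda_0G-\lambda)k\,ds+c_1k(s_1)+c_2k(s_2)\ge0\qquad\forall k\in\mathcal K .$$
Put $\psi(s)=c_1+\int_{s_1}^s(\lambda_0G-\lambda)$. Constant $k$ give $\psi(s_2)=-c_2$. Then $\int\psi k'\le0$ on $\mathcal K$, which is the second relation in (4.15).

If $\lambda_0=0$, then $\psi$ is affine and not identically zero, so there is at most one corner. This cannot happen when $\psi(0)=\psi(1)=0$. $\square$

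From now on we assume (4.15). If $0$ or $1$ lies in $E$, we extend $\psi$ across it as an odd function; this preserves (4.15). Let $\Sigma$ be the set of points of $E^\circ$ having no neighbourhood on which $v'\equiv C_1$ or $v'\equiv-C_1$. Then $\psi=0$ on $\Sigma$.

**Lemma 4.7** *Let $t_0\in E^\circ$ and $Q(t_0)>0$. There is $\varepsilon>0$ such that each open $t$-interval $J\subset(t_0-\varepsilon,t_0+\varepsilon)\cap(0,1)$ with $|J|\le\varepsilon\operatorname{dist}(J,\{0,1\})$ contains fewer than $3(n_0+2)$ points of $\Sigma$.*

*Proof.* Let $J'$ be adjacent to $J$ and of the same length $d$. Choose $\nu$ for which $\sigma_\nu(J')$ is larger, say $\nu=1$; the other case is symmetric. By Lemma 4.1,
$$\sigma_1(J)\le C\sigma_1(J'),\qquad\sigma_1(J')/d^2\ge c\,d^{\gamma-1}.$$
Since $\gamma<1$, (4.11) shows that for small $\varepsilon$ the bracket in (4.7) is at most $-\int k^2d\sigma_1$ for every $k$ supported in $J$.

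Both $b_1$ and $b_2$ have positive integral over every neighbourhood of a point of $\Sigma$. Take three points of $\Sigma\cap J$ with disjoint neighbourhoods. Let $k'$ be a positive multiple of $b_1$ on the first neighbourhood, a negative multiple of $b_1$ on the third, and zero elsewhere, with $\int k'\,ds=0$. The compactly supported primitive $k$ is positive on the second neighbourhood, so $\int k^2d\sigma_1>0$ by (4.9).

From $3(n_0+2)$ points we obtain $n_0+2$ such functions with disjoint supports. The area of $\Omega(v_\tau)$ is
$$\int_0^1(v-\tau k\operatorname{Im}e_1)(1+\tau k'\operatorname{Re}e_1)\,ds .$$
It is affine in $\tau k$, because $\int kk'\,ds=0$. Some nontrivial linear combination $k$ of our functions therefore preserves the area and satisfies the $n_0$ conditions of Lemma 4.4.

Since $|k'|\le Cb_1$, formula (4.8) shows that $v_\tau\in U_{ad}$ for small $\tau$ of either sign. Choose the sign so that $\tau\Lambda g_1\le0$. Then (4.7) contradicts local optimality. $\square$

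## 5. Proof of Theorem 3.1

If $\lambda=0$, then $\psi'=Q|h|^2$. So $\psi$ is piecewise strictly monotone and (i) holds. Let now $\lambda\ne0$.

On the axis $Qh\,dt=G\,d\bar z$. By (4.15), $\psi'v'=C_1|\psi|'$ a.e. Consequently, in a half-disc about any point of $E^\circ$, the function $Qh$ has a primitive $S$ such that
$$H:=S-\lambda\bar F=\psi+iC_1|\psi|\quad\text{on the axis.}\tag{5.1}$$

**Lemma 5.1** *Let $t_0\in E^\circ$ be the limit of zeros $t_n\ne t_0$ of $\psi$, and put $r_n=|t_n-t_0|$. Then one of the following holds:*

*(a) $Q(t_0)/\lambda>0$ and $m(r_n)\asymp1$;*

*(b) $\lambda<0$, $\gamma\ge1/2$, and $t_0\in(0,1)$ is a simple zero of $Q$.*

*Proof.* By (4.15) and (4.1),
$$\int_{t_0}^{t_n}Q\operatorname{Re}h\,dt=\lambda\int_{t_0}^{t_n}\operatorname{Re}F'\,dt .$$
If $Q(t_0)\ne0$, Lemma 4.1(b) gives (a). If $Q$ has a zero of order $\nu$, it gives
$$c\,r_n^{2\gamma}\le m(r_n)^2\le Cr_n^\nu .$$
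Thus $\nu=1$, $\gamma\ge1/2$ and $m(r_n)\to0$. As $Q$ is even about $0$ and $1$, we have $t_0\in(0,1)$.

Suppose $\lambda>0$. On the side of $t_0$ where $Q<0$ we have $\psi'<0$. Hence $\psi>0$ on the left of $t_0$ or $\psi<0$ on the right. By (4.15), Lemma 4.1(c) applies, and this contradicts $m(r_n)\to0$. $\square$

### 5.1. The case $\lambda>0$

We must show that $\Sigma$ has no accumulation point $t_0\in E^\circ$. At such a point Lemma 5.1(a) holds, so $Q(t_0)>0$. Lemma 4.7 then excludes $t_0\in(0,1)$. By symmetry it remains to exclude $t_0=0$.

Let $r_n\downarrow0$ be zeros of $\psi$, so that $m(r_n)\asymp1$. By Lemma 4.7, the number of points of $\Sigma$ in $[r_n,2r_n]$ is bounded. After passing to a subsequence, there is an interval $J_*\subset[1,2]$ such that $\theta$ takes one and the same value $\pm\theta_0$ on all the intervals $r_nJ_*$. Put
$$F_n(\zeta)=\frac{F(r_n\zeta)-F(0)}{r_n},\qquad S_n(\zeta)=\frac{S(r_n\zeta)-S(0)}{r_n}.$$
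By Lemma 4.1(a), $|F_n'|+|S_n'|\le C(\operatorname{Im}\zeta)^{-\gamma}$ on each bounded set. A subsequence therefore converges, locally uniformly on the closed half-plane, to holomorphic functions $F_\infty,S_\infty$ with $F_\infty'(i)\ne0$.

The harmonic function $\operatorname{Im}H$ has boundary values $C_1|\psi|\ge0$, and the same bounds give $\operatorname{Im}H(ir_n)=O(r_n)$. Fix a small $\delta>0$. Near $0$, the function $\operatorname{Im}H$ differs by $O(\operatorname{Im}\zeta)$ from the Poisson integral of its values on $(-\delta,\delta)$. Hence $\int_{-\delta}^\delta|\psi|(t^2+r_n^2)^{-1}dt\le C$, and so
$$\int_{-\delta}^\delta\frac{|\psi(t)|}{t^2}\,dt<\infty .$$
It follows that $\psi(r_nt)/r_n\to0$ in $L^1_{loc}$. By (5.1), $S_\infty=\lambda\overline{F_\infty}$ on the axis. Thus $\overline{S_\infty(\bar\zeta)}/\lambda$ continues $F_\infty$ to an entire function.

On $J_*$ the derivative $F_\infty'$ is a real multiple of $\exp(\pm i\theta_0)$. By symmetry it is a real multiple of $\exp(\mp i\theta_0)$ on $-J_*$. By analyticity both statements hold on the whole axis, so $F_\infty'\equiv0$. This contradiction proves (i).

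### 5.2. The case $\lambda<0$

**Lemma 5.2** *In a small half-disc about any $t_0\in E^\circ$ we have $F'\in W^{1,2}$. If $Q(t_0)<0$, then also $h\in W^{1,2}$.*

*Proof.* The functions $F'$ and $h$ are $O(r^{-\gamma})$ and have bounded $L^1$ means. Hence $H\in W^{1,2}$, and $\bar\partial H=|\lambda|\overline{F'}$.

Where $\psi>0$ we have $\arg H=\theta_0$ and $\arg F'=-\theta_0$. Where $\psi<0$ we have $\arg H=\pi-\theta_0$ and $\arg F'=\theta_0$. Since $|\arg F'|\le\theta_0$ everywhere,
$$\operatorname{Im}\big(H(t)F'(u)\big)\ge0,\qquad\operatorname{Im}\big(H(u)F'(u)\big)=0\tag{5.2}$$
for all $t$ and almost all $u$ near $t_0$.

Write $\Delta H=H(\cdot+\varepsilon)-H$ for real $\varepsilon$, and likewise $\Delta F'$. By (5.2), $\operatorname{Im}(\Delta H\,\Delta F')\le0$ on the axis. For a real cut-off function $\eta$, Stokes' formula for $\eta^2\Delta H\,\Delta F'$ gives
$$|\lambda|\iint\eta^2|\Delta F'|^2+2\operatorname{Re}\iint\eta\,\bar\partial\eta\,\Delta H\,\Delta F'=\frac12\int\eta^2\operatorname{Im}(\Delta H\,\Delta F')\,dt\le0 .$$
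Thus $\|\eta\,\Delta F'\|_{L^2}\le C|\varepsilon|$, which proves the first assertion.

If $Q(t_0)<0$, apply the same argument to the pair $(\bar H,S')$. Indeed $\bar\partial\bar H=\overline{S'}$, and on the axis $S'=G\overline{F'}$ with $G\le0$, so (5.2) holds for this pair. Hence $h=S'/Q\in W^{1,2}$. $\square$

By Lemma 5.1, each $t_0\in E^\circ$ falls under one of the following three cases.

*Case 1: $t_0$ is not an accumulation point of zeros of $\psi$.* Then $v'$ equals $C_1$ or $-C_1$ on each side of $t_0$. A negative jump would make $F'$ the product of $(\zeta-t_0)^{-\gamma}$ and a nonvanishing holomorphic function, contrary to Lemma 5.2.

*Case 2: $Q(t_0)<0$.* Put
$$w=\log F'-\tfrac12\log(Q/\lambda),\qquad T=i\sinh(w/\gamma).\tag{5.3}$$
On the axis $\operatorname{Im}w=\theta$. Almost everywhere on $\{\psi=0\}$ we have $G=\lambda$. So at almost every point
$$\operatorname{Re}w=0\quad\text{or}\quad\operatorname{Im}w=\pm\gamma\pi/2 .\tag{5.4}$$
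In both cases $T$ is real. By Lemma 5.2 and the trace theorem, $T$ has bounded $L^2$ means. It therefore extends holomorphically across the axis. From
$$\exp(w/\gamma)=-iT\pm\sqrt{1-T^2}$$
we see that $F'$ is a nonvanishing holomorphic function of $(\zeta-t_0)^{1/2}$. Hence $v$ is $C^{1,1/2}$ near this point and analytic on either side of it, and (5.4) holds at every nearby point.

On each side of $t_0$, either $|T|\ge1$ throughout or $|T|<1$ throughout. In the first case $\theta$ is constant and equal to $\pm\theta_0$. In the second case $|\theta|<\theta_0$ and $\operatorname{Re}w=0$, which is (3.1).

*Case 3: Lemma 5.1(b) holds.* After a reflection we may assume that $Q<0$ on the right of $t_0$. On the left $\psi'>0$, so $\psi<0$ and $\theta=\theta_0$.

Define $w$ by (5.3). In a small half-disc $0<\arg(Q/\lambda)<\pi$, so
$$\operatorname{Im}w<\theta_0\ \text{ in the half-disc},\qquad\operatorname{Im}w=\theta_0-\pi/2\ \text{ on the left of }t_0 .\tag{5.5}$$
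Case 2 applies at each point of an open interval $J$ adjoining $t_0$ on the right.

We claim that the set $\{t\in J\mid\theta=\theta_0\}$ has no compact component. If such a component were an interval, $\operatorname{Re}w$ would vanish at both its ends. If it were a point, $\operatorname{Re}w$ would vanish on both sides of it. In either case it would contain a point at which $w$ is holomorphic and
$$\partial_r\operatorname{Im}w=\partial_t\operatorname{Re}w=0 .$$
By (5.5) this contradicts Hopf's lemma. After shrinking $J$ we therefore have either $\theta\equiv\theta_0$ on $J$, and then we are done, or $\theta<\theta_0$ on $J$. Assume the latter.

If $\gamma>1/2$, the boundary values of the bounded harmonic function $\operatorname{Im}w$ give
$$\operatorname{Im}w+\theta_0\ge(\gamma-\tfrac12)\arg(\zeta-t_0)-C\operatorname{Im}\zeta>0$$
in a smaller half-disc. The preceding argument then applies also to $\{\theta=-\theta_0\}$. If $\gamma=1/2$, then $(w+i\theta_0)^2$ is real on both sides of $t_0$ and extends holomorphically. On $J$ it is negative exactly where $\theta>-\theta_0$. In both cases, after shrinking $J$ again, either $\theta\equiv-\theta_0$ on $J$ or $|\theta|<\theta_0$ on $J$.

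In the last situation $J$ corresponds to an analytic arc with $\operatorname{Re}w=0$. The function $(w-i(\theta_0-\pi/2))^2$ is then nonnegative on the left of $t_0$ and nonpositive on the right. It extends holomorphically and vanishes at $t_0$. Hence $\theta(t_0+)=\theta_0-\pi/2$.

So in Case 3 the derivative $v'$ has one-sided limits, and the left one is $-C_1$. Either the jump is positive, or $v$ is affine near the point.

The three cases give (ii). The last assertion of the theorem follows from Lemma 4.6 and (4.14) with $k\equiv1$. $\square$

## 6. Examples

In the examples $f\le0$, $f\not\equiv0$, $f$ is supported in $\bar D$, $\phi\equiv1$ and $E=[0,1]$. The state is then the solution of the Dirichlet problem. It is negative in $\Omega(v)$, and the contact is full. In Examples 6.1 and 6.2 we take $\alpha<C_2-C_1/2$ and $\beta>C_2+C_1/2$.

**Example 6.1** Let $\mathcal I=I_1$. Then $p=-q$, where $q$ is the harmonic measure of $\Gamma(v)$. By Hopf's lemma $Q=-y_rq_r<0$ on $(0,1)$. At $0$ and $1$, the function $\partial y$ has a simple zero and $\partial q$ a simple pole, so $Q<0$ there too. Thus $\lambda<0$ and Case 2 applies everywhere. Every local minimizer is piecewise analytic and of class $C^{1,1/2}$, with $v'(0)=v'(1)=0$.

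**Example 6.2** Let $\mathcal I=-\int fy\,dx$. Then $p=-y$, $Q=-y_r^2$ and $\lambda<0$. Since $Q$ vanishes at $0$ and $1$, these points fall under Case 1. So $v'=C_1$ near $0$ and $v'=-C_1$ near $1$. All other points fall under Case 2. Every local minimizer therefore has both straight segments and curved arcs, and by (3.1) the contact flux is constant on the curved arcs.

**Example 6.3** Let $v^*$ be any function with $|(v^*)'|\le C_1$ and $\alpha<v^*<\beta$, and put
$$\mathcal I(v)=\tfrac12\int_D\big(y(v)-y(v^*)\big)^2dx .$$
For $C_2=\int v^*$ the design $v^*$ is optimal, however irregular it is. Hence (H3) cannot be omitted.

Moreover $v^*$ is the only zero of $\mathcal I$. Indeed, two states which agree on $D$ agree on $\Omega(\min(v,v^*))$. If $v\ne v^*$, one of them would vanish at an interior point of its domain.

Now let $v_\varepsilon$ minimize $\mathcal I$ with the area constraint replaced by $\int v\ge\int v^*+\varepsilon$. It exists by compactness, and it solves $(P)$ for $C_2=\int v_\varepsilon$. Since $\mathcal I(v_\varepsilon)\le\mathcal I(v^*+\varepsilon)\to0$, we have $v_\varepsilon\to v^*$ uniformly. So (H2) holds for small $\varepsilon>0$.

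To check (H3), suppose that $p$ vanishes near $\Gamma(v_\varepsilon)$. Then it vanishes for $x_1>d_0$, so $p\in H_0^1(D)$. The difference $w=y(v_\varepsilon)-y(v^*)$ is harmonic in $D$, and therefore $\int_Dw^2=\int_D\nabla p\cdot\nabla w=0$. This is impossible, since $v_\varepsilon\ne v^*$.

Finally $\lambda\ge0$, because $v_\varepsilon+c$ is a competitor for small $c>0$. By Theorem 3.1, each $v_\varepsilon$ is a polygonal line with slopes $\pm C_1$. Thus case (i) occurs, and optimal polygons come arbitrarily close to $v^*$. Taking $v^*$ constant shows that the number of sides can be arbitrarily large.

The proofs do not treat loads acting on $\Gamma(v)$, weights that vary on the contact set, or points at which $v$ attains $\alpha$ or $\beta$. Whether corners can accumulate in those situations is not decided here.
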